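# Localize then Bound: Finite-Sample Risk Control with Asymptotically Optimal Power in Regular Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much utility a predictive algorithm must give up to carry a distribution-free, finite-sample guarantee on several bounded risks. We construct a calibration procedure that is valid for every distribution and sample size, and we prove matching asymptotic lower bounds in regular problems. Regularity means a Donsker family, an essentially unique optimum, and a differentiable, nondegenerate trade-off between risk and utility. Monotonicity and convexity are not required.

With one binding risk, the procedure is asymptotically optimal at every tolerance for lost utility. With several, it is locally minimax optimal at every tolerance above an explicit threshold, and no procedure is optimal at all tolerances. Multiple testing, as used in Learn then Test, can approach the optimum when one risk binds. It cannot when two or more bind, even if the testing graph is learned from a separate split. In a model with $d\ge2$ thresholds and $m$ risks, we find the exact first-order loss of testing without a split, which exceeds the optimum by a factor of order $\sqrt{\log n}$. Our main tool is a bootstrap bound that is valid in finite samples for any bounded function class and asymptotically exact for every Donsker class.

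## 1 Introduction

A trained model is usually deployed with a few adjustable settings, such as a threshold for abstaining or for including a label. Learn then Test (LTT) [1] chooses these settings so that several error rates stay below prescribed levels with high probability. It assigns a p-value to each setting and applies an algorithm that controls the family-wise error rate (FWER), for example sequential graphical testing (SGT) [2]. The guarantee has a price: the calibrated model abstains more often, or returns larger sets, than it would if the distribution were known.

How small can that price be? The authors of [1] leave open when optimal procedures exist, what they are, and when they are SGTs. They suggest learning the graph from a data split. They also report that testing is much more powerful than their uniform concentration bounds.

We answer the three questions to first order in the sample size, for regular problems.

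- **What they are.** An optimal procedure localizes the best setting, divides a safety margin among the risks according to their Lagrange multipliers, and applies a bootstrap bound (Theorem 1). With several binding risks, this optimality holds above an explicit tolerance.
- **When they exist.** One procedure is optimal at all tolerances if and only if exactly one risk binds (Theorem 3).
- **When they are SGTs.** With one binding risk, a learned fixed sequence test comes arbitrarily close. With two or more, no FWER algorithm for arbitrarily dependent p-values is optimal, whether it is fixed or learned from a separate split (Theorem 4).

In large samples with several binding risks, then, the comparison in [1] is reversed: suitably localized uniform concentration is optimal, and testing is not. These are theoretical results. Our finite-sample corrections are explicit but far too large for practical use.

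### 1.1 Formalizing optimality

Let $Z_1,\dots,Z_n$ be i.i.d. calibration points with law $P$. Each setting $\lambda$ in an arbitrary set $\Lambda$ has a loss vector $\ell_\lambda(z)\in[0,1]^m$ and a utility $u_\lambda(z)\in[0,1]$. Write
$$R(\lambda)=P\ell_\lambda,\qquad U(\lambda)=Pu_\lambda,\qquad V(a)=\sup\{U(\lambda):R(\lambda)\le a\}.$$
Vector inequalities are coordinatewise. We assume that suprema and selections are measurable, as they are for countable $\Lambda$. A "maximizer" may fall short of the supremum by $1/n$.

Fix $\alpha\in(0,1)^m$ and $\delta\in(0,1/2]$. Call $\lambda$ *safe* if $R(\lambda)\le\alpha$. A procedure, possibly randomized, returns some $\hat\lambda$ or abstains. It is *valid* if, for every $n$ and every $P$, it returns an unsafe setting with probability at most $\delta$. Its *regret* is
$$\mathrm{Reg}_P(\hat\lambda)=V(\alpha)-U(\hat\lambda),$$
and abstention has infinite regret.

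Validity is always required for all distributions. The next definition is used only to compare power.

**Definition 1 (Regular distribution).** $P$ is *regular* if the following hold.

1. The coordinates of $\{(\ell_\lambda,u_\lambda):\lambda\in\Lambda\}$ form a $P$-Donsker class.
2. There are functions $(\ell^*,u^*)$ such that $(\ell_{\lambda_i},u_{\lambda_i})\to(\ell^*,u^*)$ in $L^2(P)$ whenever $\limsup R(\lambda_i)\le\alpha$ and $\liminf U(\lambda_i)\ge V(\alpha)$.
3. $V$ is finite near $\alpha$ and differentiable at $\alpha$. The set $B$ of coordinates with positive derivative is nonempty, $\Sigma=\mathrm{Cov}(\ell^*_B)$ is nonsingular, and $P\ell_l^*<\alpha_l$ for $l\notin B$.

We call the risks in $B$ *binding*. Let $k=|B|$, and let $\mu\in(0,\infty)^k$ be the binding part of $\nabla V(\alpha)$.

A procedure could be tailored to a single $P$, so we evaluate it over the neighboring laws
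$$dP_{n,h}=\bigl\{1+n^{-1/2}h^\top\Sigma^{-1}(\ell_B^*-P\ell_B^*)\bigr\}\,dP,\qquad h\in\mathbb R^k.$$
These raise the binding risks at the optimum by $h/\sqrt n$. The *power* at tolerance $t\ge0$ and the *guaranteed power* are
$$\Pi_n(t,h)=P^n_{n,h}\bigl(\sqrt n\,\mathrm{Reg}_{P_{n,h}}(\hat\lambda)\le t\bigr),\qquad \Pi(t)=\lim_{r\to\infty}\limsup_{n\to\infty}\inf_{\|h\|_\infty\le r}\Pi_n(t,h).$$
As with one-sided confidence bounds, power measures only conservativeness, since unsafe outputs are already limited by validity. A procedure *attains* $p$ at $t$ if $\liminf_n\inf_{\|h\|_\infty\le r}\Pi_n(t,h)\ge p$ for every $r$.

### 1.2 Related work

Risk-controlling prediction sets [3] treat one monotone risk, and LTT removes that restriction. Split fixed sequence testing [1] and Pareto testing [4] learn a testing order from separate data. Nguyen et al. [5] give localized bootstrap bands for monotone risks, with asymptotic validity. Recent work on multiple or non-monotone risks [6–8] concerns guarantees in expectation.

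The closest procedures come from stochastic optimization. Lam and Qian [9] validate a learned solution path by Gaussian approximation. Xue, Sun and Yurochkin [10] tighten empirical constraints to obtain asymptotically exact feasibility. Both guarantees hold up to an approximation error. We require exact finite-sample validity and bound the power of all valid procedures. Van Parys, Mohajerin Esfahani and Kuhn [11] prove optimality results for the different regime of exponentially small error probabilities.

Several of our ingredients have precedents. Romano and Wolf [12] reconciled finite-sample validity with asymptotic efficiency for one bounded mean; see also [13]. Non-asymptotic resampling bounds appear in [14]. Approximating a supremum by a net and a smoothed maximum follows Chernozhukov, Chetverikov and Kato [15]. Localizing before simultaneous inference is the idea of [16, 17]. Lemma 1 is a perturbation argument in the manner of Shapiro [18], and the proof of Theorem 3 uses Le Cam's limit experiments [19].

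## 2 Optimal Risk Control

We first describe the procedure and its guarantee, and then turn to the bound it relies on.

### 2.1 Overview of the procedure

Set aside a pilot sample of size $n_0=\lfloor\sqrt n\rfloor$. Put $n_1=n-n_0$ and $\epsilon=n_0^{-1/4}$. Let $\hat R^0,\hat U^0,\hat V^0$ be the pilot versions of $R,U,V$. Let $\hat R,\hat U$ be computed from the other $n_1$ points.

1. **Localize.** Keep
$$\Lambda_0=\{\lambda:\hat R^0(\lambda)\le\alpha+\epsilon\mathbf 1,\ \hat U^0(\lambda)\ge\hat V^0(\alpha)-\epsilon\}.$$
2. **Allocate the margin.** Let $\hat\mu_l=\{\hat V^0(\alpha)-\hat V^0(\alpha-\epsilon e_l)\}/\epsilon$ and $\hat B=\{l:\hat\mu_l>0\}$. Let $\hat\Sigma^0$ be the pilot covariance of the losses in $\hat B$ at any point of $\Lambda_0$. Choose $c_{\hat B}$ to minimize $\hat\mu_{\hat B}^\top c_{\hat B}$ subject to $\mathbb P(N(0,\hat\Sigma^0)\le c_{\hat B})\ge1-\delta$. Set $c_l=\log n$ for $l\notin\hat B$.
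3. **Bound.** On the other $n_1$ points, compute the correction $\hat\kappa$ of Section 2.2 for the functions $\ell_{\lambda,l}$, $\lambda\in\Lambda_0$, with offsets $c_l$. Use $n_0$ pilot anchors for each risk, and map each function to an anchor of its own risk.
4. **Select.** Return a maximizer $\hat\lambda$ of $\hat U$ over
$$\widehat\Lambda=\{\lambda\in\Lambda_0:\hat R(\lambda)+(c+\hat\kappa\mathbf 1)/\sqrt{n_1}\le\alpha\}.$$

If a step is undefined, set $\widehat\Lambda=\emptyset$. If $\widehat\Lambda$ is empty, abstain. We call this procedure *Localize then Bound* (LTB).

Let $G\sim N(0,\Sigma)$ and $z_x=\Phi^{-1}(1-x)$, and define
$$b(x)=\min\{\mu^\top c:\mathbb P(G\le c)\ge1-x\},\qquad s=\sqrt{\mu^\top\Sigma\mu},\qquad \bar s=\sum_{l\in B}\mu_l\sqrt{\Sigma_{ll}}.$$
Thus $b(x)$ is the cost of the cheapest margin that fails with probability $x$. Put $t_0=0$ if $k=1$, and $t_0=b(\delta)+s\sqrt{2\log(\bar s/s)}$ if $k\ge2$.

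**Theorem 1 (Validity and optimality).**

*(a) For every $n$ and $P$, all members of $\widehat\Lambda$ are safe with probability at least $1-\delta$.*

*(b) If $P$ is regular, then LTB satisfies, uniformly over bounded $h$,*
$$\Pi_n(t,h)\longrightarrow\Phi\Bigl(\frac{t-b(\delta)}{s}\Bigr).$$

*(c) If $P$ is regular and $t\ge t_0$, every valid procedure satisfies $\Pi(t)\le\Phi((t-b(\delta))/s)$. If $k=1$, the same bound holds for $\limsup_n\Pi_n(t,0)$.*

Proofs are collected in Appendix A. The limit does not involve the size or dimension of $\Lambda$, or the number of risks that do not bind. When $k=1$, we have $b(\delta)=sz_\delta$, and even a valid procedure designed with knowledge of $P$ does no better.

### 2.2 Uniform concentration without asymptotic slack

In this subsection, $n$ is the size of the sample used for the bound and $\hat P$ is its empirical law. The level $\delta$ may be any number in $(0,1)$. Fix the following independently of the sample:

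- functions $f_j$, $j\in J$, with values in $[0,1]$;
- a set $J_0\subset J$ of at most $n$ *anchors*, and a map $a:J\to J_0$;
- real *offsets* $c_a$, $a\in J_0$.

Write $M(x)=\max_{a\in J_0}(x_a-c_a)$. Let $\Gamma$ and $\hat\Gamma$ be centered Gaussian vectors with the true and the empirical covariance of the anchors, respectively. Let $\hat q(x)$ be the conditional $(1-x)$-quantile of $M(\hat\Gamma)$, with $\hat q(x)=\infty$ for $x\le0$. With independent random signs $\varepsilon_i$, define
$$\hat\varrho=\mathbb E_\varepsilon\sup_j\Bigl|\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i(f_j-f_{a(j)})(Z_i)\Bigr|,\qquad \hat\omega=2\sqrt{\hat\varrho+n^{-1/2}\log n},$$
$$\hat\kappa=\hat q\bigl(\delta-\hat\omega-16n^{-1/8}\bigr)+\hat\omega+3n^{-1/8}\log n.$$

**Theorem 2 (A finite-sample bootstrap bound).** *For every $P$ and $n$, with probability at least $1-\delta$,*
$$\sqrt n\,(P-\hat P)f_j\le c_{a(j)}+\hat\kappa\qquad\text{for all }j\in J.$$
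*Suppose that, along a sequence with $n\to\infty$, $\hat\varrho\to0$ in probability and $M(\Gamma)$ converges in law to a variable with a unique $(1-\delta)$-quantile $q$. Then $\hat\kappa\to q$ in probability.*

To choose *pilot anchors*, repeatedly add a function that is farthest from the current anchors in the pilot's empirical $L^2$ distance. Then map each function to its nearest anchor.

**Corollary 1.** *Use zero offsets and $n_0$ anchors from an independent pilot of size $n_0\le n$, with $n_0\to\infty$. The bound is valid for every class of $[0,1]$-valued functions. If the class is $P$-Donsker, then $\hat\kappa$ converges in probability to the $(1-\delta)$-quantile of the supremum of its limiting Gaussian process.*

The user does not need an entropy bound, or even to know whether the class is Donsker.

### 2.3 When does an optimal procedure exist?

Below $t_0$, it can help to randomize the error level. Put
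$$\beta_t(x)=\Phi\bigl((t-b(x))/s\bigr),\qquad \beta_t(0)=0,\qquad\beta_t(1)=1.$$
Let $\pi(t)$ be the value at $\delta$ of the least concave majorant of $\beta_t$ on $[0,1]$.

**Theorem 3 (The power envelope).** *Let $P$ be regular.*

*(a) Every valid procedure has $\Pi(t)\le\pi(t)$ for all $t\ge0$.*

*(b) For each $t\ge0$, a valid procedure tuned to $(t,\mu,\Sigma)$ attains $\pi(t)$. For $t\ge t_0$, we have $\pi(t)=\beta_t(\delta)$, so LTB attains it without tuning.*

*(c) A single valid procedure attains $\pi(t)$ at every $t>0$ if and only if $k=1$.*

### 2.4 When is multiple testing optimal?

An *LTT procedure* consists of the following, all of which may depend on $n$:

- a finite grid in $\Lambda$;
- for each grid point $\lambda$, a statistic $p_\lambda\in[0,1]$ that is super-uniform under every distribution for which $\lambda$ is unsafe;
- an algorithm that maps the p-values to a rejection set and controls the FWER at level $\delta$, for every set of nulls and under arbitrary dependence;
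- any data-dependent rule that returns a rejected setting or abstains.

This is the framework of [1, Theorem 1 and Definition 2]. It includes Bonferroni, fixed sequence testing and all SGTs, with arbitrary valid p-values. It does not include resampling methods that estimate the dependence.

A *split LTT procedure* uses the first $n'$ observations to choose an LTT procedure for the remaining ones. We assume $n'/n\to\rho\in[0,1]$. This covers every way of learning the graph from a separate split of such a size.

**Theorem 4 (The limits of testing).** *Let $P$ be regular.*

*(a) If $k=1$, then for every $\eta>0$ some split fixed sequence test attains $\pi(t)-\eta$ at all $t\ge0$.*

*(b) If $k\ge2$, every LTT procedure has $\Pi(t)\le\delta$ for all $t\ge0$. So does every split LTT procedure with $\rho=0$.*

*(c) If $k\ge2$, every split LTT procedure has $\Pi(t)<\pi(t)$ whenever $\pi(t)>\delta$, and in particular for all $t\ge t_0$.*

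Power $\delta$ is what one gets by ignoring the constraints with probability $\delta$ and abstaining otherwise. The reason for (b) is geometric. Two binding risks meet at a corner, and small changes of $P$ move that corner while leaving its utility fixed. A testing algorithm must spread its error budget over all possible positions of the corner. LTB pays only once, because the estimation errors at these positions are nearly identical.

## 3 Examples

### 3.1 Selective classification

A classifier answers when its confidence $S\in[0,1]$ exceeds $\lambda\in[0,1]$. Let $E$ indicate a wrong answer. Controlling the error rate among answers at level $\alpha$, while answering as often as possible, corresponds to
$$\ell_\lambda=\alpha+\mathbf 1\{S>\lambda\}(E-\alpha),\qquad u_\lambda=\mathbf 1\{S>\lambda\}.$$
Suppose that $S$ has a continuous positive density and that $e(\lambda)=\mathbb P(E=1\mid S=\lambda)$ is continuous. Suppose also that the smallest safe threshold $\lambda^*$ lies in $(0,1)$ and has $e(\lambda^*)>\alpha$. The risk need not be monotone away from $\lambda^*$.

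The class is Donsker, and near $\alpha$ the function $V$ is $U$ composed with the local inverse of $R$. So $P$ is regular, with
$$s=\frac{\sqrt{\mathbb P(S>\lambda^*)\,\alpha(1-\alpha)}}{e(\lambda^*)-\alpha}.$$
By Theorem 1, the optimal loss in answer rate is asymptotically $N(sz_\delta,s^2)/\sqrt n$.

### 3.2 Thresholds for several strata

Let $X\in\{1,\dots,d\}$ be a stratum and let $Y\in[0,1]$ be the score of the true label. With thresholds $\lambda\in[0,1/2]^d$, the label is missed if $Y\le\lambda_X$. Partition the strata into $m$ nonempty blocks $I_l$, and take
$$\ell_{\lambda,l}=\mathbf 1\{X\in I_l,\ Y\le\lambda_X\},\qquad u_\lambda=1-\|\mathbf 1-\lambda\|^2/d.$$
All risks have the same level $\alpha_0\in(0,1/(2m))$. Write $\langle\cdot,\cdot\rangle_l$ for the inner product on block $l$.

For $v\in(1/4,1/3)^d$, put $w=\mathbf 1-v$. Let $P_v$ have density $\alpha_0w_j/\langle w,v\rangle_l$ on $\{j\}\times[0,1/2]$ for $j\in I_l$, with the remaining mass at $(X,Y)=(1,1)$. Each $P_v$ is regular, with optimum $v$, $k=m$, and $\mu_l(v)=2\langle w,v\rangle_l/(d\alpha_0)$. Define
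$$r_n(v)=\sqrt{\alpha_0(1-\alpha_0)}\,\Bigl(\sum_l\mu_l(v)\Bigr)\sqrt{\frac{(d+m-2)\log n}{2n}}.$$

**Theorem 5 (The exact price of testing).** *In this model, let $d\ge2$.*

*(a) For every LTT procedure, every nonempty open $O\subset(1/4,1/3)^d$ and every $\gamma\in(0,1)$,*
$$\limsup_n\ \inf_{v\in O}P_v^n\bigl(\mathrm{Reg}\le\gamma r_n(v)\bigr)\le\delta.$$

*(b) One multi-start fixed sequence test has $P_v^n(\mathrm{Reg}\le\gamma r_n(v))\to1$ for every $v$ and every $\gamma>1$.*

Here an SGT is first-order optimal among LTT procedures. Yet LTB has regret $O_P(n^{-1/2})$ at every $v$. Testing without a split therefore loses an unbounded factor even with one monotone risk and two thresholds.

## 4 Discussion

In regular problems, the first-order cost of risk control depends only on the multipliers and the covariance of the binding risks. Searching a large or non-monotone family adds nothing at this order. Requiring validity under arbitrary dependence can add an unbounded factor.

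The results have two main limitations. First, optimality is asymptotic. The term $16n^{-1/8}$ alone makes Theorem 2 vacuous at realistic sample sizes, so nothing here contradicts the experiments in [1]. A practical version needs much sharper Gaussian approximation bounds.

Second, the power theory excludes ties between different optimal predictors, kinks in $V$, and infinite families of risks. LTB remains valid at ties and kinks, but we do not know the best power there.

## References

1. A. Angelopoulos, S. Bates, E. Candès, M. Jordan, L. Lei. Learn then Test: Calibrating predictive algorithms to achieve risk control. arXiv:2110.01052.
2. F. Bretz, W. Maurer, W. Brannath, M. Posch. A graphical approach to sequentially rejective multiple test procedures. *Stat. Med.*, 2009.
3. S. Bates, A. Angelopoulos, L. Lei, J. Malik, M. Jordan. Distribution-free, risk-controlling prediction sets. *J. ACM*, 2021.
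4. B. Laufer-Goldshtein, A. Fisch, R. Barzilay, T. Jaakkola. Efficiently controlling multiple risks with Pareto testing. *ICLR*, 2023.
5. D. Nguyen, R. Pathak, A. Angelopoulos, S. Bates, M. Jordan. Data-adaptive tradeoffs among multiple risks in distribution-free prediction. Preprint, 2024.
6. S. Joshi, Y. Sun, H. Hassani, E. Dobriban. MultiRisk: Multiple risk control via iterative score thresholding. arXiv:2512.24587.
7. A. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151.
8. T. Aldirawi, Y. Li, W. Guo. Conformal risk control under non-monotone losses. arXiv:2604.01502.
9. H. Lam, H. Qian. Combating conservativeness in data-driven optimization under uncertainty: A solution path approach. arXiv:1909.06477.
10. S. Xue, Y. Sun, M. Yurochkin. Calibrated data-dependent constraints with exact satisfaction guarantees. arXiv:2301.06195.
11. B. Van Parys, P. Mohajerin Esfahani, D. Kuhn. From data to decisions: Distributionally robust optimization is optimal. arXiv:1704.04118.
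12. J. Romano, M. Wolf. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*, 2000.
13. M. Austern, L. Mackey. Efficient concentration with Gaussian approximation. Preprint, 2022.
14. S. Arlot, G. Blanchard, E. Roquain. Some nonasymptotic results on resampling in high dimension, I. *Ann. Statist.*, 2010.
15. V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, 2014.
16. J. Romano, A. Shaikh, M. Wolf. A practical two-step method for testing moment inequalities. *Econometrica*, 2014.
17. T. Zrnic, W. Fithian. Locally simultaneous inference. *Ann. Statist.*, 2024.
18. A. Shapiro. Asymptotic analysis of stochastic programs. *Ann. Oper. Res.*, 1991.
19. A. van der Vaart. *Asymptotic Statistics*. Cambridge, 1998.
20. A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
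21. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
22. A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 1983.

## Appendix A Proofs

We use four standard facts.

**(F1)** [20, Section 2.3; 21, Sections 3.3 and 6.7] For a class of $[-1,1]$-valued functions, let $Y=\mathbb E_\varepsilon\sup_g|\sum_i\varepsilon_ig(Z_i)|$. Then
$$\mathbb E\sup_g n|(\hat P-P)g|\le2\mathbb EY,\qquad \mathbb P(Y\le\mathbb EY-x)\le e^{-x^2/(2\mathbb EY)}.$$

**(F2)** [20, Sections 2.1, 2.3 and 2.10] A uniformly bounded Donsker class is totally bounded in $L^2(P)$, and its empirical inner products converge uniformly. Its limiting Gaussian process has uniformly continuous paths. Over pairs of functions at $L^2(P)$-distance $o(1)$, the increments of the empirical and Rademacher processes tend to zero uniformly, in mean.

**(F3)** [19, Chapters 6, 7 and 15] With $X_n=n^{-1/2}\sum_i(\ell_B^*(Z_i)-P\ell_B^*)$,
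$$\log(dP^n_{n,h}/dP^n)=h^\top\Sigma^{-1}X_n-\tfrac12h^\top\Sigma^{-1}h+o_P(1)$$
uniformly over bounded $h$. These laws are therefore mutually contiguous. If $(X_n,A_n)$ converges in law under $P$, then under $P_{n,h}$ it converges to a pair $(X,A)$ in which $X\sim N(h,\Sigma)$ and the law of $A$ given $X$ is free of $h$. An event of probability at most $\delta$ under $P^n_{n,h}$ has probability at most $\Phi(\sqrt{h^\top\Sigma^{-1}h}-z_\delta)+o(1)$ under $P^n$.

**(F4)** [22] The map $c\mapsto\Phi^{-1}(\mathbb P(G\le c))$ is concave. This is Ehrhard's inequality for translates of an orthant.

### A.1 The bootstrap bound

**Proof of Theorem 2.** Put $\eta=n^{-1/8}$, $\theta=1/\eta$ and $\tau=\eta\log n$. We may assume $16\eta<\delta$, since otherwise $\hat\kappa=\infty$.

*Step 1: smoothing.* Let $\psi_y(x)=e^{-T}$, where $T=\sum_ae^{\theta(x_a-c_a-y)}$. There are at most $n$ anchors, so
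$$\mathbf 1\{M(x)\le y-2\tau\}-1/n\le\psi_y(x)\le\mathbf 1\{M(x)\le y+\tau\}+1/n.\tag{1}$$
Differentiating gives
$$\sum_{a,b}|\partial_{ab}\psi_y|\le\theta^2(T^2+T)e^{-T}\le\theta^2,\qquad \sum_{a,b,c}|\partial_{abc}\psi_y|\le\theta^3(T^3+3T^2+T)e^{-T}\le4\theta^3.$$

*Step 2: Gaussian approximation.* Let $S_n=n^{-1/2}\sum_i\xi_i$, where $\xi_i=(Pf_a-f_a(Z_i))_a$, so that $\|\xi_i\|_\infty\le1$. One at a time, replace each $\xi_i/\sqrt n$ by $(\xi_i'+\xi_i'')/\sqrt{2n}$, using independent copies. The first two moments agree, so Taylor's theorem gives
$$|\mathbb E\psi_y(S_n)-\mathbb E\psi_y(S_{2n})|\le\tfrac46(1+2^{3/2})\,\theta^3n^{-1/2}.$$
Sum this over the sizes $n,2n,4n,\dots$ with $\psi_y$ fixed, and use the central limit theorem. This gives
$$|\mathbb E\psi_y(S_n)-\mathbb E\psi_y(\Gamma)|\le9\eta.\tag{2}$$

*Step 3: estimating the covariance.* By Hoeffding's inequality, on an event $E_1$ of probability at least $1-1/n$, all empirical first and second moments of the anchors are accurate to $\sqrt{2\log n/n}$. Each covariance is then accurate to three times that amount.

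Interpolate linearly between the two covariance matrices. The expectation of $\psi_y$ changes by at most $\theta^2/2$ times their largest entrywise difference. Since $\log n\le(4/e)n^{1/4}$, on $E_1$ we have
$$|\mathbb E[\psi_y(\hat\Gamma)\mid\text{data}]-\mathbb E\psi_y(\Gamma)|\le3\eta\quad\text{for all }y.\tag{3}$$
Let $F$ be the distribution function of $M(S_n)$. By (1)–(3), on $E_1$,
$$F(y+3\tau)\ge\mathbb P(M(\hat\Gamma)\le y\mid\text{data})-14\eta\quad\text{for all }y.\tag{4}$$

*Step 4: the remainder.* Put $\omega=\sqrt{2\mathbb E\hat\varrho}$ and $W=\sqrt n\sup_j|(P-\hat P)(f_j-f_{a(j)})|$. By (F1) and Markov's inequality, $\mathbb P(W>\omega)\le\omega$.

Apply the second part of (F1) to $Y=\sqrt n\hat\varrho$. On an event $E_2$ of probability at least $1-1/n$,
$$\mathbb EY\le Y+\sqrt{2\mathbb EY\log n}\le Y+\tfrac12\mathbb EY+\log n.$$
Hence $\hat\omega\ge\omega$ on $E_2$.

*Step 5: conclusion.* If $\omega+16\eta\ge\delta$, then $\hat\kappa=\infty$ on $E_2$. The failure probability is then at most $1/n\le\delta$.

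Otherwise, let $y_0$ be the nonrandom $(1-\delta+\omega+2\eta)$-quantile of $F$. By (4), $\hat\kappa\ge y_0+\omega$ on $E_1\cap E_2$. So the failure probability is at most
$$2/n+\mathbb P(M(S_n)>y_0)+\mathbb P(W>\omega)\le\delta.$$

For the last claim, (1) and (3) show that the Lévy distance between the law of $M(\Gamma)$ and the conditional law of $M(\hat\Gamma)$ tends to zero in probability. All the corrections vanish and the limiting quantile is unique, so $\hat\kappa\to q$. ∎

**Proof of Corollary 1.** Condition on the pilot to obtain validity. In the Donsker case, total boundedness and uniform convergence of distances give $\sup_j\|f_j-f_{a(j)}\|_{L^2(P)}\to0$ in probability. By (F2), $\hat\varrho\to0$ and $M(\Gamma)$ converges to the supremum of the Gaussian process.

The support of that process is a linear space, and the supremum is a continuous functional. The supremum therefore has connected support, so its quantiles are unique. ∎

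### A.2 Local structure of a regular problem

Write $V^*=V(\alpha)$ and
$$\mathcal N(\eta)=\{\lambda:R(\lambda)\le\alpha+\eta\mathbf 1,\ U(\lambda)\ge V^*-\eta\}.$$
By regularity, $(\ell_\lambda,u_\lambda)\to(\ell^*,u^*)$ uniformly over $\mathcal N(\eta)$ as $\eta\downarrow0$. In particular, for small $\eta$ the nonbinding constraints have slack bounded away from zero on $\mathcal N(\eta)$.

**Lemma 1.** *Let $\nu_n\to0$ be positive. Let $R_n,U_n$ be random functions on $\Lambda$, and let $\Lambda_n\subset\Lambda$ be random. Put $D_n=(R_n-R)_B/\nu_n$ and $D_n'=(U_n-U)/\nu_n$. Suppose that:*

- *$\sup|R_n-R|=o_P(1)$ and $\sup(|D_n|+|D'_n|)=O_P(1)$;*
- *there are $d_n,d_n'=O_P(1)$ such that $\sup_{\mathcal N(\eta_n)}(|D_n-d_n|+|D'_n-d'_n|)=o_P(1)$ for every $\eta_n\to0$;*
- *for each $C$, $\mathcal N(C\nu_n)\subset\Lambda_n$ with probability tending to one.*

*Then*
$$\sup\{U_n(\lambda):\lambda\in\Lambda_n,\ R_n(\lambda)\le\alpha\}=V^*+\nu_n(d_n'-\mu^\top d_n)+o_P(\nu_n).$$
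*Any feasible $\lambda_n$ within $o(\nu_n)$ of this supremum lies in $\mathcal N(o_P(1))$ and satisfies $U(\lambda_n)=V^*-\nu_n\mu^\top d_n+o_P(\nu_n)$.*

*Proof.* Fix $\eta>0$. Lower the binding levels by $\nu_n(d_n+\eta\mathbf 1)$, and take a setting within $o(\nu_n)$ of optimal for that population problem. By differentiability, its utility is $V^*-\nu_n\mu^\top(d_n+\eta\mathbf 1)+o_P(\nu_n)$. It lies in $\mathcal N(O_P(\nu_n))$, so with probability tending to one it belongs to $\Lambda_n$ and satisfies $R_n\le\alpha$. Letting $\eta\downarrow0$ gives the lower bound on the supremum.

It follows that $\lambda_n\in\mathcal N(o_P(1))$. Hence $\lambda_n$ satisfies the nonbinding population constraints, and $R_B(\lambda_n)\le\alpha_B-\nu_nd_n+o_P(\nu_n)$. Differentiability gives $U(\lambda_n)\le V^*-\nu_n\mu^\top d_n+o_P(\nu_n)$. Since $U_n(\lambda_n)=U(\lambda_n)+\nu_nd'_n+o_P(\nu_n)$, both claims follow. ∎

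Apply Lemma 1 to the risks and utility under $P_{n,h}$, with $\nu_n=n^{-1/2}$ and $d_n=h$. The shift in utility cancels in the regret. Writing $a_n(\lambda)=\sqrt n(\alpha-R(\lambda))_B$, we obtain
$$\begin{aligned}\sqrt n\,\mathrm{Reg}_{P_{n,h}}(\lambda)&=\sqrt n\,(V^*-U(\lambda))-\mu^\top h+o(1),\\ \sqrt n\,(\alpha-P_{n,h}\ell_\lambda)_B&=a_n(\lambda)-h+o(1),\end{aligned}\tag{5}$$
uniformly over bounded $h$ and $\lambda\in\mathcal N(o(1))$.

The next lemma reduces every possible output to a $k$-dimensional action or to one of two symbols. The symbol $\bot$ stands for giving up, and $\top$ for ignoring the constraints.

**Lemma 2.** *Fix $r$ and $\bar t$. There are $C_0<\infty$, $\eta_n\to0$, and maps $A_n$ from outputs to $[-C_0,C_0]^k\cup\{\bot,\top\}$ such that the following hold for large $n$, all $\|h\|_\infty\le r$ and all $t\le\bar t$.*

1. *If $\sqrt n\,\mathrm{Reg}_{P_{n,h}}(\lambda)\le t$, then $A_n(\lambda)=\top$ or $\mu^\top(A_n(\lambda)-h)\le t+\eta_n$.*
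2. *If $A_n(\lambda)=\top$, or if $h_l>A_n(\lambda)_l+\eta_n$ for some $l$, then $\lambda$ is unsafe under $P_{n,h}$.*

*Proof.* Assign $\bot$ to outputs whose scaled regret exceeds $\bar t$ for every such $h$. Among the others, assign $\top$ to those that are unsafe for every such $h$.

The remaining outputs lie in $\mathcal N(O(n^{-1/2}))$. Assign them the coordinatewise minimum $A_n=a_n\wedge r$, which is bounded. Differentiability of $V$ gives $\sqrt n(V^*-U(\lambda))\ge\mu^\top A_n(\lambda)-o(1)$. Both claims now follow from (5). For the second, note that $h_l>(A_n)_l$ forces $(A_n)_l=(a_n)_l$. ∎

One consequence will be used twice. If $\mu^\top h>t$, then for large $n$,
$$\sqrt n\,\mathrm{Reg}_P(\lambda)\le t\quad\Longrightarrow\quad\lambda\text{ is unsafe under }P_{n,h}.\tag{6}$$

### A.3 Validity and power of LTB

**Proof of Theorem 1(a) and (b).** The argument works at any level $\delta\in(0,1)$. Part (a) is Theorem 2, applied conditionally on the pilot. We turn to (b).

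*The pilot.* By (F2) and Lemma 1, $\hat V^0(\alpha)=V^*+O_P(n_0^{-1/2})$. So with probability tending to one,
$$\mathcal N(\epsilon/2)\subset\Lambda_0\subset\mathcal N(2\epsilon).$$
For $l\in B$, Lemma 1 with $\nu_n=\epsilon$ gives $\hat\mu_l\to\mu_l$. For $l\notin B$, every member of $\Lambda_0$ eventually has $\hat R^0_l\le\alpha_l-\epsilon$, so $\hat\mu_l=0$ exactly. Thus $\hat B=B$ with probability tending to one. Also $\hat\Sigma^0\to\Sigma$ by (F2).

*The margin.* Feasibility gives $c_l\ge z_\delta(\hat\Sigma^0_{ll})^{1/2}$. Comparison with the Bonferroni margin bounds $\hat\mu_B^\top c_B$ from above. Hence $c_B$ is tight.

Pass to a subsequence along which the pilot limits hold almost surely. Every limit point $c^*$ of $c_B$ is feasible for the problem defining $b(\delta)$. It is also optimal, because an optimal point plus $\eta\mathbf 1$ is eventually feasible for the pilot problem, for each $\eta>0$. So $\mu^\top c^*=b(\delta)$ and $\mathbb P(G\le c^*)=1-\delta$.

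*The correction.* The set $\Lambda_0$ shrinks and the nonbinding offsets diverge. By (F2), $\hat\varrho\to0$, and along subsequences $M(\Gamma)$ converges to $\max_l(G_l-c_l^*)$. The unique $(1-\delta)$-quantile of this limit is zero. Theorem 2 gives $\hat\kappa\to0$ in probability.

*The output.* Let $W_n=\sqrt{n_1}(\hat P-P)\ell^*_B$. Apply Lemma 1 with $\nu_n=n_1^{-1/2}$, $\Lambda_n=\Lambda_0$ and $d_n=W_n+c_B$. It gives
$$\sqrt n\,(V^*-U(\hat\lambda))=b(\delta)+\mu^\top W_n+o_P(1).$$
By contiguity, this also holds under $P_{n,h_n}$ for any bounded sequence $h_n$. Under those laws, $W_n-h_n$ converges to $N(0,\Sigma)$. Now apply (5). ∎

### A.4 The power envelope

Put $\mathcal B(z)=b(\Phi(-z))$. By (F4), $\mathcal B$ is convex. It is finite, hence continuous, and it tends to $\pm\infty$ as $z\to\pm\infty$. So $\beta_t$ is continuous and nondecreasing on $[0,1]$, and
$$\pi(t)=\max\{\mathbb E\beta_t(\chi):\chi\in[0,1]\text{ random},\ \mathbb E\chi=\delta\}.\tag{7}$$
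The maximum is attained by a law with at most two atoms.

**Proof of Theorem 3(a).** Fix $r$, and take a subsequence along which $\inf_{\|h\|_\infty\le r}\Pi_n(t,h)$ tends to its upper limit $p_r$. Treat $\bot$ and $\top$ as isolated points, so that the action space is compact. Along a further subsequence, $(X_n,A_n(\hat\lambda))$ converges as in (F3) to a pair $(X,A)$.

Say that *success* occurs if $A=\top$ or $\mu^\top(A-h)\le t$. Say that an *error* occurs if $A=\top$, or if $A$ is a vector with $h\not\le A$. The first condition is closed and the second is open. By Lemma 2 and the portmanteau theorem, for every $\|h\|_\infty\le r$, success has probability at least $p_r$ and error has probability at most $\delta$.

Now draw $h$ uniformly from $[-r,r]^k$ and put $G=h-X$. The law of $(X,G)$ is within total variation distance $\zeta_r=\mathbb E\|G\|_1/(2r)$ of the product of the uniform law and $N(0,\Sigma)$. Work under this product law, drawing $A$ from $X$ as before. Put $C=A-X$, leaving the two symbols unchanged. Then $C$ is independent of $G$.

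Given $C=c\in\mathbb R^k$, the error and success probabilities are
$$\mathrm{err}(c)=\mathbb P(G\not\le c),\qquad \mathrm{suc}(c)=\Phi\bigl((t-\mu^\top c)/s\bigr)\le\beta_t(\mathrm{err}(c)).$$
The inequality also holds at $\bot$ and $\top$. We have shown that
$$\mathbb E\,\mathrm{suc}(C)\ge p_r-\zeta_r,\qquad \mathbb E\,\mathrm{err}(C)\le\delta+\zeta_r.\tag{8}$$
Apply Jensen's inequality to the concave majorant of $\beta_t$, which is nondecreasing, and let $r\to\infty$. ∎

**Proof of Theorem 3(b).** Draw $\chi$ attaining (7), independently of the data.

- If $\chi\in(0,1)$, run LTB at level $\chi$.
- If $\chi=0$, abstain.
- If $\chi=1$, maximize $\hat U^0$ subject to $\hat R^0\le\alpha+\epsilon\mathbf 1$. By Lemma 1 and contiguity, the regret is negative with probability tending to one.

This procedure is valid, and by Theorem 1(b) it attains $\pi(t)$.

It remains to show that $\pi(t)=\beta_t(\delta)$ for $t\ge t_0$. If $k=1$, then $\beta_t(x)=\Phi(t/s+\Phi^{-1}(x))$, which is concave for $t\ge0$. So let $k\ge2$.

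We first bound the slopes of $\mathcal B$. Moving $c$ to $c-a\Sigma\mu/s$, with $a>0$, lowers its cost by $sa$. This shift has Mahalanobis length $a$, so by the Neyman–Pearson lemma it lowers $\Phi^{-1}(\mathbb P(G\le c))$ by at most $a$. Thus $\mathcal B(z-a)\le\mathcal B(z)-sa$. In the other direction, the Bonferroni margin gives $\mathcal B(z)\le(1+o(1))\bar sz$ as $z\to\infty$. By convexity, all subgradients of $\mathcal B$ lie in $[s,\bar s]$.

Let $qs$ be a subgradient at $z_\delta$, and put $w=(t-b(\delta))/s$. The condition $t\ge t_0$ gives $w\ge0$ and $1\le q\le e^{w^2/2}$. By convexity,
$$\beta_t(x)\le g(x):=\Phi\bigl(w+q(\Phi^{-1}(x)+z_\delta)\bigr),$$
with equality at $x=\delta$. It suffices to show that $g$ lies below its tangent at $\delta$.

In the variable $y=\Phi^{-1}(x)$,
$$\log g'(x)=\log q-\tfrac12\bigl(w+q(y+z_\delta)\bigr)^2+\tfrac12y^2.$$
This is concave in $y$, and its slope at $x=\delta$ is $-qw-z_\delta\le0$. So $g$ is concave on $[\delta,1]$, and the claim holds there.

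On $[0,\delta]$, unimodality of $g'$ shows that the tangent minus $g$ is smallest at an endpoint. So we need only $g(\delta)\ge\delta g'(\delta)$. With $\phi$ the normal density, this follows from
$$\frac{\Phi(w)}{\phi(w)}\ge\frac{e^{w^2/2}}{2\phi(0)}\ge\frac q{2\phi(0)}\ge\frac{q\,\delta}{\phi(z_\delta)}.$$
The last step uses $z_\delta\ge0$ and the monotonicity of Mills' ratio. ∎

**Proof of Theorem 3(c).** For $k=1$, LTB attains $\pi$ everywhere. Let $k\ge2$. The event $\{G\not\le c\}$ contains $\{\mu^\top G>\mu^\top c\}$, and the difference has nonempty interior. Hence $\beta_0(x)<x$ on $(0,1)$. So $\pi(0)=\delta$, and at $t=0$ only laws on $\{0,1\}$ attain (7).

Such laws give $\mathbb E\beta_{t_0}(\chi)=\delta$. But $\bar s>s$, so $\pi(t_0)>1/2\ge\delta$. By compactness,
$$\max_{\mathbb E\chi=\delta}\mathbb E(\beta_t+\beta_{t_0})(\chi)<\pi(t)+\pi(t_0)$$
at $t=0$. By continuity, this also holds for some $t>0$. The proof of (a), applied to the sum of the two powers, bounds that sum by the left side. So no valid procedure attains both $\pi(t)$ and $\pi(t_0)$. ∎

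**Proof of Theorem 1(c).** The first claim follows from Theorem 3(a) and (b). For $k=1$, take $h$ with $\mu h>t$. By (6) and validity, the event $\{\sqrt n\,\mathrm{Reg}_P(\hat\lambda)\le t\}$ has probability at most $\delta$ under $P^n_{n,h}$. Apply the last statement of (F3), and let $\mu h\downarrow t$. ∎

### A.5 The limits of testing

The next lemma is the only place where we use that an FWER algorithm must handle arbitrary dependence.

**Lemma 3.** *Let $\Lambda'\subset\Lambda$, and let $P_1,\dots,P_K$ be distributions such that each $\lambda\in\Lambda'$ is safe under at most one of them. Let $E_1,\dots,E_K$ be events. Suppose that whenever $\lambda\in\Lambda'$ is safe under $P_i$, it is unsafe under some $Q$ with $P_i^n(\,\cdot\cap E_i)\le LQ^n$. Then every LTT procedure satisfies*
$$\frac1K\sum_iP_i^n(\hat\lambda\in\Lambda')\le\delta\Bigl(1+\frac LK\Bigr)+\max_iP_i^n(E_i^c).$$

*Proof.* Consider the sub-probability measure $\bar P=K^{-1}\sum_iP_i^n(\,\cdot\cap E_i)$. Take a grid point $\lambda\in\Lambda'$. Each $P_i$ under which $\lambda$ is unsafe contributes at most $x/K$ to $\bar P(p_\lambda\le x)$. The one possible exception contributes at most $Lx/K$. Hence $\bar P(p_\lambda\le x)\le(1+L/K)x$.

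Take the distribution of the p-value vector under $\bar P/(1+L/K)$, and put the missing mass at $(1,\dots,1)$. Under this probability law, all coordinates in $\Lambda'$ are super-uniform. So the FWER algorithm rejects one of them with probability at most $\delta$. Multiply by $1+L/K$ and add back the events $E_i^c$. ∎

**Proof of Theorem 4(a).** Fix $\rho\in(0,1)$, a step size $\Delta>0$ and an integer $J$. For $j=-J,\dots,J$, let $\lambda_j$ maximize the empirical utility on the first split, subject to empirical risks at most $\alpha+j\Delta n^{-1/2}\mathbf 1$.

Test these settings in order on the second split. Reject $\lambda_j$ if, for each $l$, the bound of Theorem 2 for the single function $\ell_{\lambda_j,l}$, with zero offset, is at most $\alpha_l$. This is a level-$\delta$ test. Stop at the first failure and return the last rejected setting.

Let $W_0$ and $W_1$ be $\sqrt n$ times the errors of the two empirical means of $\ell_B^*$. Put
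$$a_j=W_0-j\Delta,\qquad T=W_1+z_\delta\sqrt{\Sigma/(1-\rho)}.$$
By Lemma 1 and (F2), $\lambda_j$ has scaled regret $\mu a_j+o_P(1)$ and scaled binding slack at least $a_j-o_P(1)$. By Theorem 2, with probability tending to one, every $j$ with $a_j\ge T+\Delta$ is rejected. So on the event $|W_0-T|\le(J-2)\Delta$, the scaled regret is at most $\mu(T+2\Delta)+o_P(1)$.

By contiguity and (5), the same bound holds under $P_{n,h}$ with $T-h$ in place of $T$. The limit laws of $T-h$ and $W_0-T$ do not depend on $h$. Take $\rho$ and $\Delta$ small, and then $J$ large. The resulting lower bound on power is uniformly close to $\Phi(t/s-z_\delta)=\pi(t)$. ∎

**Proof of Theorem 4(b).** Since $k\ge2$, we can choose $v\in\mathbb R^k$ with $\mu^\top v=0$ and $\mu^\top v_+>t+1$. Fix $K$, and set $h_i=iv$ for $i\le K+1$. Apply Lemma 2 with $r$ large enough to contain these points, and put
$$\Lambda'=\{\lambda:A_n(\lambda)=\top\text{ or }\mu^\top A_n(\lambda)\le t+\eta_n\}.$$
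Then $\Pi_n(t,h_i)\le P_{n,h_i}^n(\hat\lambda\in\Lambda')$.

Suppose that $\lambda\in\Lambda'$ were safe under both $h_i$ and $h_j$, with $i<j$. Then $A_n(\lambda)\ge(h_i\vee h_j)-\eta_n\mathbf 1$. This is impossible for large $n$, because
$$\mu^\top(h_i\vee h_j)=(j-i)\,\mu^\top v_+>t+1.$$

Apply Lemma 3 with $P_i=P_{n,h_i}$ and $Q=P_{n,h_{i+1}}$. Let $E_i$ be the event that their likelihood ratio is at most $L$. Under $P_i^n$, the log likelihood ratio converges to $N(\sigma_v^2/2,\sigma_v^2)$, where $\sigma_v^2=v^\top\Sigma^{-1}v$. This limit does not depend on $i$ or $K$. Let $n$, then $K$, then $L$ tend to infinity. This gives $\Pi(t)\le\delta$.

For a split with $n'=o(n)$, the law of the first split under each $P_{n,h_i}$ is within $o(1)$ in total variation of its law under $P$. Replace it by the latter, condition on it, and repeat the argument. ∎

**Proof of Theorem 4(c).** The case $\rho=0$ is part (b).

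If $\rho=1$, draw the first split from $P$ and the second from $P_{n,h}$, where $\mu^\top h>t$. This joint law is within $o(1)$ of $P^n$ in total variation. Validity conditional on the first split, together with (6), gives $\Pi_n(t,0)\le\delta+o(1)$.

Now let $\rho\in(0,1)$, and suppose for contradiction that $\Pi(t)\ge\pi(t)>\delta$. Repeat the proof of Theorem 3(a), keeping the means of the two splits separately. Their limits are independent,
$$X_0\sim N(h,\Sigma/\rho),\qquad X_1\sim N(h,\Sigma/(1-\rho)).$$
The average $X=\rho X_0+(1-\rho)X_1$ is independent of $D=X_0-X_1$, whose law is free of $h$. The action now depends on $(X,D)$. Under the product law, $C$ is still independent of $G$, and (8) holds with $p_r\ge\pi(t)$.

Put $G_0=h-X_0=G-(1-\rho)D$. Given $G_0$, the vector $G$ has law $N(\rho G_0,(1-\rho)\Sigma)$. Conditional validity and the portmanteau theorem give
$$\mathbb P(\text{error},\ G_0\in O)\le\delta\,\mathbb P(G_0\in O)+\zeta_r\tag{9}$$
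for every open set $O$ whose boundary has Lebesgue measure zero.

Let $x\mapsto a_0+a_1x$ be a supporting line at $\delta$ of the concave majorant of $\beta_t$. Then $a_0,a_1\ge0$. The quantity $a_0+a_1\mathrm{err}(C)-\mathrm{suc}(C)$ is nonnegative, and by (8) its mean tends to zero as $r\to\infty$. There are two cases.

*Case $a_0>0$.* With probability tending to one, $\mathrm{suc}(C)\ge a_0/2$. This forces $C=\top$ or $\mu^\top C\le K$, for a constant $K$. An error then occurs whenever $\mu^\top G>K$. Choose $O=\{x:\mu^\top x>K'\}$, with $K'$ so large that $\mathbb P(\mu^\top G>K\mid G_0\in O)>\delta$. This contradicts (9) as $r\to\infty$.

*Case $a_0=0$.* Here $a_1=\pi(t)/\delta>1$. With probability tending to one, $\mathrm{err}(C)$ is bounded away from one. This forces $C=\bot$ or $C\ge-K\mathbf 1$, for a constant $K$. Choose $O=\{x:x<-K'\mathbf 1\}$, with $K'$ so large that $\mathbb P(G\not\le-K\mathbf 1\mid G_0\in O)\le\delta/2$. Applying (9) to the interior of $O^c$ gives
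$$\mathbb E\,\mathrm{err}(C)\le\delta-\tfrac\delta2\,\mathbb P(G_0\in O)+o(1).$$
Since $\mathrm{suc}\le a_1\mathrm{err}$, this contradicts (8). ∎

### A.6 The stratified model

**Proof of Theorem 5.** Put $\sigma^2=\alpha_0(1-\alpha_0)$ and $D=(d+m-2)/4$. For $\gamma>0$, let
$$\xi_n(\gamma)=\gamma\sigma\sqrt{2D\log n/n},\qquad\text{so that}\qquad \gamma r_n(v)=\xi_n(\gamma)\sum_l\mu_l(v).$$
Under $P_v$, we have $R_l(\lambda)=\alpha_0\langle w,\lambda\rangle_l/\langle w,v\rangle_l$. Expanding the utility gives
$$U(v)-U(\lambda)=\|\lambda-v\|^2/d+\sum_l\mu_l(v)\{\alpha_0-R_l(\lambda)\}.\tag{10}$$

This identity gives the optimality of $v$ and condition 2 of Definition 1. Moving each block of $v$ along the corresponding block of $w$ shows that $V(a)=U(v)+\mu^\top(a-\alpha)+O(\|a-\alpha\|^2)$. The class is Donsker, and $\Sigma=\alpha_0I-\alpha_0^2\mathbf 1\mathbf 1^\top$ is nonsingular. So $P_v$ is regular.

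*(a)* Fix $\gamma<\gamma_1<\gamma_2<1$ and $v^0\in O$. Restrict $v$ to a small neighborhood of $v^0$ on the sphere $U(v)=U(v^0)$. Put $\Delta=\gamma_1r_n(v^0)$ and $\Lambda'=\{\lambda:U(\lambda)\ge U(v^0)-\Delta\}$. If the neighborhood is small enough, regret at most $\gamma r_n(v)$ implies membership in $\Lambda'$.

Suppose that $\lambda\in\Lambda'$ is safe under $P_v$, and write $y=\mathbf 1-\lambda$. Safety means $\langle w,y-w\rangle_l\ge0$ for every $l$. Also $\|y\|^2-\|w\|^2\le d\Delta$. Therefore
$$\|y-w\|\le\sqrt{d\Delta},\qquad 0\le\|y\|_l^2-\|w\|_l^2\le d\Delta\quad\text{for every }l.$$
So no member of $\Lambda'$ is safe for two points that are more than $2\sqrt{d\Delta}$ apart. Nor is it safe for two points whose vectors $w$ have squared norms differing by more than $d\Delta$ in some block.

On the sphere, the squared block norms have $m-1$ degrees of freedom, and the directions within blocks have $d-m$. Take a grid of spacing $C\Delta$ in the former and $C\sqrt\Delta$ in the latter, with $C$ large. This gives
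$$K\asymp\Delta^{-(m-1)-(d-m)/2}=n^{D-o(1)}$$
points that are separated as Lemma 3 requires.

For each such $v$ and each $l$, define
$$dQ_{v,l}=\{1+\xi_n(\gamma_2)(\ell_{v,l}-\alpha_0)/\sigma^2\}\,dP_v.$$
By (10), a safe $\lambda\in\Lambda'$ has slack at most $\Delta/\sum_j\mu_j(v)$ in some risk $l$. Since $\|\lambda-v\|=O(\sqrt\Delta)$, passing to $Q_{v,l}$ raises that risk by $(1-o(1))\xi_n(\gamma_2)$. For a small enough neighborhood and large $n$, this makes $\lambda$ unsafe.

Under $P^n_v$, the log likelihood ratio against $Q_{v,l}^n$ has mean $(1+o(1))\gamma_2^2D\log n$ and variance $O(\log n)$, uniformly in $v$. By Chebyshev's inequality, all $m$ ratios are at most $L=n^{\gamma_2D}$ with probability tending to one. Since $L/K\to0$, Lemma 3 gives (a).

*(b)* Build a net of nonnegative unit vectors $e\in\mathbb R^d$, with mesh $n^{-1/2}$ in the block norms and mesh $n^{-1/4}$ in the directions within blocks. It has $K=O(n^D)$ elements.

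For each $e$, test the points $\mathbf 1-re\in\Lambda$ in decreasing order of $r$, on a grid of mesh $n^{-1/2}$, at level $\delta/K$. Use the Hoeffding p-value [1]
$$p_\lambda=\max_l\exp\{-n\,\mathrm{kl}(\hat R_l(\lambda)\wedge\alpha_0,\ \alpha_0)\},$$
where $\mathrm{kl}$ is the Bernoulli relative entropy and $\hat R$ uses all $n$ points. Return the rejected point of largest utility.

Fix $v$ and $1<\gamma_1<\gamma$. Stretch each block of $w$ to obtain a setting with slack $\xi_n(\gamma_1)$ in every risk. Round it to the net. This changes the block norms by $O(n^{-1/2})$ and the directions by $O(n^{-1/4})$. The change of direction affects $\langle w,y\rangle_l$ only to second order. So the rounded setting has slack $\xi_n(\gamma_1)+O(n^{-1/2})$ in every risk. By (10), its regret is $\gamma_1r_n(v)+O(n^{-1/2})$.

Its p-value is $n^{-\gamma_1^2D+o_P(1)}$, which is below $\delta/K$ with probability tending to one. Earlier points on its path have smaller thresholds, so their p-values are no larger. The setting is therefore rejected with probability tending to one, which proves (b). ∎
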